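# THE OPTIMAL RATE IN THE INTERIOR MAPPING THEOREM OF FABIAN AND PREISS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let the increments of a mapping $F$ be given by a known convex set of linear surjections with condition number $\kappa$. In Hilbert spaces, each step of the argument of Fabian and Preiss multiplies the residual of the equation $Fx=y$ by at most $(1-\kappa^{-2})^{1/2}$. We prove that, when the dimension is unrestricted, this rate is exactly optimal among all deterministic methods using values of $F$, even for invertible linear $F$. For smooth $F$ it remains optimal when derivatives and randomization are allowed. For infinite dimensional reflexive targets, with the domain ranging over all reflexive spaces, we find the exponent of $\kappa$ in the number of values that a deterministic method needs to halve the residual within a prescribed ball. This number is finite for all $\kappa$ exactly when the target is superreflexive.

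**Key words:** Interior mapping theorem, convex set of operators, oracle complexity, superreflexive Banach space.

**Classification:** 47J07, 65J15, 68Q17, 46B20

---

**1. Introduction.** By the theorems of Clarke [4] and Pourciau [14], a Lipschitz mapping between Euclidean spaces is open if its derivatives lie in a compact convex set of surjections. Fabian and Preiss [5] carried this over to reflexive spaces. Their proof rests on a step which decreases the residual whichever operator of the convex set happens to act. We ask whether any method can do better than to repeat this step.

All spaces are real, and $B_X$ is the closed unit ball of $X$. Call a nonempty set $\mathcal M\subset\mathcal L(X,Y)$ *$\kappa$-admissible* if it is convex and

$$\|L\|\le\kappa,\qquad L(B_X)\supset B_Y\qquad\text{for all }L\in\mathcal M .$$

Let $\mathcal F(\mathcal M)$ consist of the mappings $F:X\to Y$ such that $F0=0$ and, for any $x,x'\in X$, some $L\in\mathcal M$ satisfies $Fx-Fx'=L(x-x')$. If $X$ and $Y$ are reflexive, then by [5, Theorem 2] the equation $Fx=y$ has a solution in each ball about $0$ of radius greater than $\|y\|$.

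We shall use [5, Lemma 2] in the following form. For $X$ reflexive and $\mathcal M$ convex, all the inclusions $L(B_X)\supset B_Y$ hold if and only if to each $z\in Y^*$ there corresponds $h(z)\in B_X$ with

$$\langle z,Lh(z)\rangle\ge\|z\|\qquad\text{for all }L\in\mathcal M. \tag{1}$$

In a Hilbert space, the step of [5, Lemma 3], with the best choice of its length, gives

**Theorem 1.** Let $X$ be reflexive, $Y$ a Hilbert space, $\mathcal M$ a $\kappa$-admissible set, $F\in\mathcal F(\mathcal M)$ and $y\in Y$. Put $x_0=0$, $z_k=y-Fx_k$ and $x_{k+1}=x_k+\kappa^{-2}\|z_k\|h(z_k)$. Then

$$\|Fx_k-y\|\le(1-\kappa^{-2})^{k/2}\|y\|,\qquad k=1,2,\dots$$

Indeed, $z_{k+1}=z_k-\kappa^{-2}\|z_k\|Lh(z_k)$ for some $L\in\mathcal M$, and (1) yields $\|z_{k+1}\|^2\le(1-2\kappa^{-2}+\kappa^{-2})\|z_k\|^2$.

Thus about $2\kappa^2\log(1/\varepsilon)$ steps give relative accuracy $\varepsilon$. For the familiar convex sets this is wasteful. Strongly monotone Lipschitz equations, which correspond to $\mathcal M=\{L:\|L\|\le\kappa,\ \langle Lx,x\rangle\ge\|x\|^2\}$, can be solved in $O(\kappa\log(1/\varepsilon))$ steps, and this order is optimal [12], [19]. For positive definite symmetric linear equations the optimal order is $\sqrt\kappa\log(1/\varepsilon)$, see [10].

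We know of no earlier lower bound of order above $\kappa\log(1/\varepsilon)$ for a class $\mathcal F(\mathcal M)$ in Hilbert space. Later work on the interior mapping theorem, such as [1], [3], [8], concerns existence and regularity of solutions. Quadratic lower bounds are known for a different problem, linear separation with one-sided access to the data [9].

Let $X$, $Y$, $\mathcal M$ and $y$ be known and $F$ unknown. A *method* is any rule which chooses $x_k\in X$, $k=1,2,\dots$, as a function of $Fx_1,\dots,Fx_{k-1}$. A *local method* may use the germs of $F$ at $0,x_1,\dots,x_{k-1}$. In particular it may use all derivatives there, their adjoints and their inverses. No restriction is put on computation.

Our main result says that no method improves on Theorem 1, even by a constant factor.

**Theorem 2.** Let $\kappa>1$, $\varepsilon\in(0,1)$ and a positive integer $N$ be given. There are a finite dimensional Euclidean space $H$, a unit vector $y\in H$ and a compact $\kappa$-admissible set $\mathcal M$ of invertible operators on $H$ with the following properties.

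(i) For every method there is a linear mapping $F\in\mathcal M$ such that

$$\|Fx_k-y\|\ge(1-\varepsilon)(1-\kappa^{-2})^{k/2},\qquad k=1,\dots,N. \tag{2}$$

(ii) There is a finite family of $C^\infty$ mappings in $\mathcal F(\mathcal M)$, with all first derivatives in $\mathcal M$, such that every local method satisfies (2) for at least the proportion $1-\varepsilon$ of the family.

By averaging, (ii) also covers randomized local methods: for each of them some member of the family gives (2) with probability at least $1-\varepsilon$.

For other targets, Fabian and Preiss use superreflexivity to get a step length independent of the point. Our second result shows that no method achieves a uniform rate without it.

For a reflexive $Y$ and $R\ge1$, let $n_Y(\kappa,R)$ be the least $n$ with the following property. For every reflexive $X$, every $\kappa$-admissible $\mathcal M\subset\mathcal L(X,Y)$ and every unit vector $y\in Y$, some method ensures

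$$\|x_n\|\le R\quad\text{and}\quad\|Fx_n-y\|\le\tfrac12\qquad\text{for all }F\in\mathcal F(\mathcal M). \tag{3}$$

If there is no such $n$, put $n_Y(\kappa,R)=\infty$.

A norm $|\cdot|$ is *$p$-smooth*, $1<p\le2$, if $|a+b|^p+|a-b|^p\le2|a|^p+C|b|^p$ for some $C$ and all $a,b$. By Pisier [13], $Y$ is superreflexive exactly when it has an equivalent $p$-smooth norm for some $p$. Let $p(Y)$ be the supremum of these $p$.

**Theorem 3.** Let $Y$ be an infinite dimensional reflexive Banach space and let $R\ge1$. If $Y$ is not superreflexive, then $n_Y(\kappa,R)=\infty$ for all $\kappa\ge1100R$. If $Y$ is superreflexive, then $n_Y(\kappa,R)$ is finite for all $\kappa$ and

$$\limsup_{\kappa\to\infty}\frac{\log n_Y(\kappa,R)}{\log\kappa}=\frac{p(Y)}{p(Y)-1}.$$

To prove Theorem 2 we first attach an operator to every vertex of a tree (Lemma 1). The main point is that all convex combinations of these operators are uniformly invertible, with the best possible constant (Lemma 2). We then hide a branch of the tree so that each evaluation discloses only one more of its vertices. Theorem 3 is obtained in Section 3 from a second construction, based on trees of vectors in $Y$.

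**2. Operators on a tree and the proof of Theorem 2.** Fix $c,s\in(0,1)$ with $c^2+s^2=1$. Let $T$ be the rooted tree of depth $N$ in which every vertex other than a leaf has $B$ children. Write $o$ for the root, $|v|$ for the depth of $v$, and $v^-$ for the parent of $v$.

Let $H=\ell_2(T)$, with unit vector basis $(e_v)$. Let $Q_v$ be the coordinate projection onto the subtree formed by $v$ and its descendants. Define

$$r_o=e_o,\qquad r_v=c\,r_{v^-}+s\,e_v\quad(v\ne o).$$

For $v\neq w$ let $v^w$ be the neighbour of $v$ on the path from $v$ to $w$. We define $U_w\in\mathcal L(H,H)$ by

$$U_we_v=\frac{r_v-c\,r_{v^w}}{s}\quad(v\ne w),\qquad U_we_w=s\,r_w .$$

**Lemma 1.** For each $w\in T$, the vectors $U_we_v$, $v\ne w$, together with $r_w$ form an orthonormal basis of $H$. Moreover,

$$\|U_w\|\le1,\qquad U_w^*r_w=s\,e_w,\qquad\langle e_o,r_w\rangle=c^{|w|}, \tag{4}$$

$$U_{w'}=U_w\ \text{ on }\ker Q_w\ \text{ whenever $w'$ is a descendant of }w. \tag{5}$$

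**Proof.** Let $o=v_0,\dots,v_k=w$ be the path to $w$. If $v$ is not on this path, then $v^w=v^-$ and $U_we_v=e_v$. For $j<k$ we have

$$U_we_{v_j}=s\,r_{v_j}-c\,e_{v_{j+1}},\qquad r_{v_{j+1}}=c\,r_{v_j}+s\,e_{v_{j+1}},$$

so these two vectors arise from $r_{v_j},e_{v_{j+1}}$ by a rotation. By induction on $j$, the vectors $U_we_{v_0},\dots,U_we_{v_{j-1}},r_{v_j}$ form an orthonormal basis of the span of $e_{v_0},\dots,e_{v_j}$. This gives the first assertion and the first two relations in (4). The third follows from the definition of $r_w$. Finally, $v^{w'}=v^w$ for $v$ outside the subtree of $w$, which is (5).

**Lemma 2.** Every convex combination $L$ of the operators $U_w$, $w\in T$, is invertible, and $\|L^{-1}\|\le1/s$.

**Proof.** We first note that a random variable taking the values $\alpha_i$ with probabilities $p_i$ has variance

$$\sum_{i<j}p_ip_j(\alpha_i-\alpha_j)^2\le\sum_{i<j}(p_j\alpha_i^2+p_i\alpha_j^2)=\sum_i(1-p_i)\alpha_i^2. \tag{6}$$

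Here we used $p_i+p_j\le1$ and the Cauchy–Schwarz inequality $p_ip_j(\alpha_i-\alpha_j)^2\le(p_i+p_j)(p_j\alpha_i^2+p_i\alpha_j^2)$.

Write $L=\mathbb E\,U_w$, where $w$ is a random vertex. Fix $z\in H$ and put $\zeta_v=\langle z,r_v\rangle$. For an ordered pair $(v,u)$ of adjacent vertices let

$$a(v,u)=\frac{\zeta_v-c\,\zeta_u}{s},\qquad p(v,u)=\mathbb P(w\ne v,\ v^w=u).$$

A direct computation, and the fact that $w$ lies on exactly one side of each edge, give

$$a(v,u)-s\,\zeta_v=-c\,a(u,v),\qquad p(v,u)+p(u,v)=1. \tag{7}$$

Let $A=\sum p(v,u)a(v,u)^2$, the sum being over all such ordered pairs, and let $W_v=\langle z,U_we_v\rangle$. By Lemma 1 and the definition of $U_w$,

$$\|z\|^2=A+\mathbb E\,\zeta_w^2,\qquad\sum_v\mathbb E\,W_v^2=A+s^2\,\mathbb E\,\zeta_w^2 .$$

By (7), the variable $W_v-s\zeta_v$ equals $-c\,a(u,v)$ when $v^w=u$, and it equals $0$ when $w=v$. Hence (6) and (7) yield

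$$\operatorname{Var}W_v\le c^2\sum_u\bigl(1-p(v,u)\bigr)a(u,v)^2=c^2\sum_up(u,v)a(u,v)^2,$$

where $u$ runs over the neighbours of $v$. Thus $\sum_v\operatorname{Var}W_v\le c^2A$, and

$$\|L^*z\|^2=\sum_v(\mathbb E\,W_v)^2\ge A+s^2\,\mathbb E\,\zeta_w^2-c^2A=s^2\|z\|^2 .$$

Since $H$ is finite dimensional, the lemma follows.

**Remark 1.** a) By (4), the constant $1/s$ is attained already by a single $U_w$.

b) The vectors $r_v$ realize Haagerup's kernel $c^{\operatorname{dist}(u,v)}$ [6]. The bases in Lemma 1 come from harmonic analysis on trees; see Pytlik and Szwarc [15] and Valette [18]. We have not seen Lemma 2 elsewhere.

c) The adaptive choice of answers used below goes back to Nemirovsky and Yudin [11]. Hiding a random chain of directions by cut-off functions is also a known device, see for instance [2].

**Proof of Theorem 2.** Choose $s\in(1/\kappa,1)$ close to $1/\kappa$, and $\delta>0$ small, so that

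$$c^k-(2N+1)\delta\ge(1-\varepsilon)(1-\kappa^{-2})^{k/2},\qquad k=1,\dots,N. \tag{8}$$

Choose $\beta\in(0,s)$ with $(1+\beta)/(s-\beta)\le\kappa$, and put $\eta=\beta/(2N+2)$ and $\Lambda_0=2/(s-\beta)$.

Taking slowly varying functions of $\log t$, we find $\delta'\in(0,\delta)$, $\Lambda>\Lambda_0$ and monotone $C^\infty$ functions $\chi,\psi:[0,\infty)\to[0,1]$ such that $|t\chi'(t)|\le\eta$, $|t\psi'(t)|\le\eta$ and

$$\chi=0\text{ on }[0,\delta'],\quad\chi=1\text{ on }[\delta,\infty),\qquad\psi=1\text{ on }[0,\Lambda_0],\quad\psi=0\text{ on }[\Lambda,\infty).$$

None of these choices depends on $B$. We now fix

$$B\ge\max\{N^2/\beta^2,\ N\Lambda^2/(\varepsilon\delta'^2)\}.$$

Put $y=e_o$ and

$$\mathcal M=\operatorname{conv}\{U_w:w\in T\}+\{E\in\mathcal L(H,H):\|E\|\le\beta\}.$$

This set is compact and convex. By Lemmas 1 and 2, its elements satisfy $\|L\|\le1+\beta$ and $\|L^{-1}\|\le1/(s-\beta)$. Hence $\mathcal M/(s-\beta)$ is $\kappa$-admissible. This normalization only rescales the variable $x$, so it suffices to prove (i) and (ii) for $\mathcal M$ itself.

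(i) Given a method, we construct a branch $o=v_0,\dots,v_N$ while answering its questions. When $x_k$ has been chosen, let $b_k$ be the vector obtained from it by Gram–Schmidt orthonormalization against $b_1,\dots,b_{k-1}$. We put $b_k=0$ if $x_k$ lies in their span. The subtrees of the children of $v_{k-1}$ are disjoint, so some child $v_k$ satisfies $\|Q_{v_k}b_k\|\le B^{-1/2}$. We answer with the vector

$$\sum_{j\le k}\langle x_k,b_j\rangle\,U_{v_j}(I-Q_{v_j})b_j. \tag{9}$$

After $N$ steps define

$$Ex=\sum_{j\le N}\langle x,b_j\rangle\,Q_{v_j}b_j,\qquad F=U_{v_N}(I-E).$$

Then $\|E\|\le NB^{-1/2}\le\beta$, so $F\in\mathcal M$. By (5),

$$Fb_j=U_{v_N}(I-Q_{v_j})b_j=U_{v_k}(I-Q_{v_j})b_j,\qquad j\le k\le N .$$

Taking $k=j$, we see that every answer (9) is the true value of $F$. So the method applied to $F$ does produce $x_1,\dots,x_N$.

The same formula and (4) show that $Fb_j\perp r_{v_k}$ for $j\le k$. Hence $Fx_k\perp r_{v_k}$ and

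$$\|Fx_k-y\|\ge\langle y-Fx_k,r_{v_k}\rangle=c^k.$$

Now (2) follows from (8).

(ii) To each branch $o=v_0,\dots,v_N$ we attach the $C^\infty$ mappings

$$F_kx=U_ox+\psi(\|x\|)\sum_{j=0}^{k-1}\chi(\|Q_{v_j}x\|)\,(U_{v_{j+1}}-U_{v_j})x,\qquad k=0,\dots,N.$$

Our family, indexed by the branches, consists of the mappings $F=F_N$. By (4) and (5),

$$\|(U_{v_{j+1}}-U_{v_j})x\|\le2\|Q_{v_j}x\|. \tag{10}$$

The numbers $\chi(\|Q_{v_j}x\|)$ lie in $[0,1]$ and do not increase with $j$. So, if the values of $\chi$ and $\psi$ are frozen, the formula for $F$ defines a convex combination of the $U_{v_j}$. By (10), the terms of $DF(x)$ containing $\chi'$ have total norm at most $2N\eta$. The sum multiplying $\psi$ has norm at most $2\|x\|$, so the term containing $\psi'$ has norm at most $2\eta$. Therefore $DF(x)\in\mathcal M$ for all $x$. Integration along segments gives $F\in\mathcal F(\mathcal M)$.

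Observe that $F_k$ depends only on $v_1,\dots,v_k$, that $F=U_o$ near $0$, and that

$$F=F_k\ \text{ near }x\quad\text{if}\quad\|x\|>\Lambda\ \text{ or }\ \|Q_{v_k}x\|<\delta'. \tag{11}$$

Fix a local method and choose the branch uniformly at random. Let $x_1,\dots,x_N$ be the points produced when the answer at $x_j$ is the germ of $F_j$. Then $x_k$ is determined by $v_1,\dots,v_{k-1}$. If $\|x_k\|\le\Lambda$, at most $\Lambda^2/\delta'^2$ children $v$ of $v_{k-1}$ satisfy $\|Q_vx_k\|\ge\delta'$. By the choice of $B$, with probability at least $1-\varepsilon$ each $x_k$ satisfies the condition in (11). For such a branch, $x_1,\dots,x_N$ are also the points which the method produces for $F$.

It remains to estimate the residuals for such a branch. If $\|x_k\|\ge\Lambda_0$, then $\|Fx_k\|\ge(s-\beta)\|x_k\|\ge2$ and (2) is clear. Otherwise $\psi(\|x_k\|)=1$ and $\|Q_{v_k}x_k\|<\delta$. Then (10) and (11) give

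$$\|Fx_k-U_{v_k}x_k\|\le\sum_{j<k}2\bigl(1-\chi(\|Q_{v_j}x_k\|)\bigr)\|Q_{v_j}x_k\|\le2N\delta .$$

By (4) we have $|\langle U_{v_k}x_k,r_{v_k}\rangle|\le\delta$. Consequently

$$\|Fx_k-y\|\ge\langle y-Fx_k,r_{v_k}\rangle\ge c^k-(2N+1)\delta,$$

and (8) completes the proof.

Letting $\varepsilon\to0$ and using Theorem 1, we obtain

**Corollary 1.** For $\kappa>1$ and $N\ge1$,

$$\sup_{X,Y,\mathcal M,y}\ \ \inf_{\text{methods}}\ \ \sup_{F\in\mathcal F(\mathcal M)}\|Fx_N-y\|=(1-\kappa^{-2})^{N/2},$$

where $X,Y$ are Hilbert spaces, $\mathcal M$ is $\kappa$-admissible and $\|y\|=1$. The value is the same for local methods.

**3. Separated trees and the proof of Theorem 3.** The upper estimate combines (1) with the usual potential argument for smooth norms.

**Lemma 3.** If $Y$ has an equivalent $p$-smooth norm, then $n_Y(\kappa,1)\le C\kappa^{p/(p-1)}$ for $\kappa\ge1$, with $C$ independent of $\kappa$.

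**Proof.** Let $|\cdot|$ be such a norm and let $J(a)$ be a subgradient of $|\cdot|^p$ at $a$. Since $|a-b|^p\ge|a|^p-\langle J(a),b\rangle$, we have

$$|a+b|^p\le|a|^p+\langle J(a),b\rangle+C_1\|b\|^p.$$

Fix $n$ and put

$$x_0=0,\qquad a_k=\tfrac kn\,y-Fx_k,\qquad x_{k+1}=x_k+\tfrac1n\,h(J(a_k)),$$

where $h$ is given by (1) for the original norms. Then $a_{k+1}-a_k=\frac1n\bigl(y-Lh(J(a_k))\bigr)$ for some $L\in\mathcal M$. By (1), $J(a_k)$ is nonpositive on this vector. Hence $|a_n|^p\le C_1(\kappa+1)^pn^{1-p}$. Since $\|x_n\|\le1$, the lemma follows.

Let $Z$ be a Banach space and $\gamma\in(0,1]$. A *tree of depth $D$* in $Z$ is a family of vectors $d_w\in B_Z$ indexed by the sequences $w$ of signs of length less than $D$. Write $\xi|j$ for the first $j$ terms of a sequence $\xi$. We call the tree *$\gamma$-separated* if for each $\xi\in\{-1,1\}^D$ there is $f\in B_{Z^*}$ with

$$\xi_{j+1}\,f(d_{\xi|j})\ge\gamma,\qquad0\le j<D. \tag{12}$$

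Let $D_Z(\gamma)$ be the supremum of the depths of such trees. This is a variant of the sequential fat-shattering dimension of [16].

From now on fix unit vectors $y\in Y$ and $y^*\in Y^*$ with $\langle y^*,y\rangle=1$, and let $Z=\ker y^*$.

**Lemma 4.** Let $Y$ be reflexive and $\kappa=44R/\gamma+9$. If $n=n_Y(\kappa,R)$ is finite, then

$$D_Z(\gamma)<n\lceil\log_2(2n\kappa)\rceil .$$

**Proof.** Put $l=\lceil\log_2(2n\kappa)\rceil$ and $K=11R/\gamma$, so that $\kappa=4K+9$. Suppose that $(d_w)$ is a $\gamma$-separated tree of depth $nl$ in $Z$, and let $\Omega=\{-1,1\}^{nl}$.

For distinct $\xi,\omega\in\Omega$ whose longest common initial segment has length $j$, put $a(\xi,\omega)=\xi_{j+1}d_{\xi|j}$. Put $a(\xi,\xi)=0$. Let $X=Z\oplus\ell_1(\Omega)$ with the maximum norm. This space is reflexive. Let $\mathcal M_0$ be the convex hull of the operators

$$(u,\lambda)\mapsto u+\sum_\omega\lambda_\omega\bigl(y+K\theta_\omega a(\xi,\omega)\bigr),\qquad\xi\in\Omega,\ \theta\in[0,1]^\Omega,$$

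and let $\mathcal M=4\mathcal M_0+\{E\in\mathcal L(X,Y):\|E\|\le1\}$. The norms are at most $K+2$ in $\mathcal M_0$ and at most $\kappa$ in $\mathcal M$.

We verify (1). By symmetry we may assume $\langle z,y\rangle\ge0$. Choose $\omega$ term by term so that $\omega_{j+1}\langle z,d_{\omega|j}\rangle\le0$ for all $j$. Then $\langle z,a(\xi,\omega)\rangle\ge0$ for every $\xi$. Choose $u\in B_Z$ with $\langle z,u\rangle=\|z|_Z\|$, and put $h(z)=(u,e_\omega)$. For $L\in\mathcal M_0$ we get

$$\langle z,Lh(z)\rangle\ge\|z|_Z\|+\langle z,y\rangle\ge\tfrac12\|z\|,$$

because the projection $P$ onto $Z$ along $y$ has norm at most $2$. So (1) holds for $\mathcal M$, which is therefore $\kappa$-admissible.

The mappings

$$G_\xi(u,\lambda)=u+\sum_\omega\lambda_\omega\,y+K\sum_\omega\lambda_\omega^+\,a(\xi,\omega)$$

belong to $\mathcal F(\mathcal M_0)$. Let $\varphi:X\to X$ satisfy $\varphi(0)=0$ and $\operatorname{Lip}(\varphi-I)\le1/\kappa$. Then $4G_\xi\circ\varphi\in\mathcal F(\mathcal M)$. Indeed, its increment between $x$ and $x'$ differs from $4L(x-x')$, for some $L\in\mathcal M_0$, by a vector of norm at most $\|x-x'\|$. By the Hahn–Banach theorem this vector equals $E(x-x')$ for some $E$ with $\|E\|\le1$.

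Take a method which ensures (3). For a sequence $w$ of signs, let $Q_w$ now denote the projection of $X$ onto the span of those $(0,e_\omega)$ for which $\omega$ extends $w$. Start with $x_0=0$, $\varphi_0=I$ and the empty sequence $w_0$. We construct sequences $w_k$ of length $kl$, each extending the preceding one, and mappings $\varphi_k$ such that

$$\operatorname{Lip}(\varphi_k-I)\le\frac{k}{n\kappa},\qquad\varphi_k(x_j)=\varphi_j(x_j)\in\ker Q_{w_j}\quad(0\le j\le k). \tag{13}$$

When the method has chosen $x_k$, let $\rho$ be its distance from $\{x_0,\dots,x_{k-1}\}$. Comparing with a nearest point and using (13), we get $\|Q_{w_{k-1}}\varphi_{k-1}(x_k)\|\le2\rho$. The $\ell_1$ norm is additive over the $2^l$ extensions of $w_{k-1}$. So one of them, $w_k$, satisfies

$$\|Q_{w_k}\varphi_{k-1}(x_k)\|\le2^{1-l}\rho\le\frac{\rho}{n\kappa}.$$

Put $\varphi_k=\varphi_{k-1}$ if $\rho=0$, and otherwise

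$$\varphi_k(x)=\varphi_{k-1}(x)-\Bigl(1-\frac{\|x-x_k\|}{\rho}\Bigr)^+Q_{w_k}\varphi_{k-1}(x_k).$$

Then (13) holds. All the $G_\xi$ with $\xi$ extending $w_k$ agree on $\ker Q_{w_k}$, and we answer with the common value $4G_\xi(\varphi_k(x_k))$.

Finally let $\xi=w_n$ and $F=4G_\xi\circ\varphi_n$. Then $F\in\mathcal F(\mathcal M)$, and all our answers were values of $F$. Write $\varphi_n(x_n)=(u,\lambda)$. We have $\lambda_\xi=0$. Also $\|u\|\le R$, since $\varphi_n$ leaves the first component unchanged.

Applying $y^*$ to $Fx_n-y$ and using (3), we obtain $\sum_\omega\lambda_\omega\ge1/8$. With $f$ as in (12), it follows that

$$1\ge f\bigl(P(Fx_n-y)\bigr)=4f(u)+4K\sum_{\omega\ne\xi}\lambda_\omega^+f(a(\xi,\omega))\ge-4R+\tfrac12K\gamma=\tfrac32R .$$

This contradicts $R\ge1$.

The next lemma collects known results in the form we need.

**Lemma 5.** Let $Z$ be infinite dimensional.

a) If $Z$ is not superreflexive, then $D_Z(1/24)=\infty$.

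b) If $D_Z(\gamma)=O(\gamma^{-q})$ as $\gamma\to0$, then $q\ge2$ and $p(Z)\ge q/(q-1)$.

**Proof.** Choose unit vectors $g\in Z$ and $g^*\in Z^*$ with $\langle g^*,g\rangle=1$. Let $P_1$ be the projection onto $Z_1=\ker g^*$ along $g$. Define $S(\gamma)$ like $D_{Z_1}(\gamma)$, but with (12) replaced by

$$\xi_{j+1}\bigl(f(d_{\xi|j})-t_{\xi|j}\bigr)\ge\gamma,$$

where the numbers $t_w$ are part of the tree. Necessarily $|t_w|\le1$. Passing to the vectors $(d_w-t_wg)/2$ and the functionals $(f\circ P_1+g^*)/3$, we see that

$$S(\gamma)\le D_Z(\gamma/6). \tag{14}$$

a) The space $Z_1$ is not superreflexive. By James [7], for every $m$ there are $u_1,\dots,u_m\in B_{Z_1}$ and $f_1,\dots,f_m\in B_{Z_1^*}$ with $f_i(u_j)=1/2$ for $i\le j$ and $f_i(u_j)=0$ for $i>j$.

Take $m=2^D$ and number $\{-1,1\}^D$ lexicographically, with $1$ preceding $-1$. Put $t_w=1/4$ and $d_w=u_j$, where $j$ is the number of the last sequence extending $(w,1)$. This shows $S(1/4)\ge D$ for every $D$, and (14) applies.

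b) By Dvoretzky's theorem, for every $D$ there are $u_1,\dots,u_D\in B_Z$ with $\|\sum\alpha_ju_j\|\ge\frac12(\sum\alpha_j^2)^{1/2}$ for all scalars $\alpha_j$. The tree $d_w=u_{|w|+1}$ is $1/(2\sqrt D)$-separated. Hence $q\ge2$.

The covering and chaining estimates of Rakhlin, Sridharan and Tewari [16] give the following bound. For every tree of depth $m$ in $Z_1$, independent random signs $\xi_j$ and $a\in(0,1)$,

$$\frac1m\,\mathbb E\Bigl\|\sum_{j<m}\xi_{j+1}d_{\xi|j}\Bigr\|\le4a+\frac{12}{\sqrt m}\int_a^1\sqrt{S(b/2)\log(2em/b)}\;db .$$

Let $q_1>q$ and $a=m^{-1/q_1}$. By (14), the right-hand side is $O(m^{-1/q_1}\sqrt{\log m})$. Thus, for each $r\in(1,q/(q-1))$, there is $C$ such that

$$\mathbb E\Bigl\|\sum_{j<m}\xi_{j+1}d_{\xi|j}\Bigr\|\le Cm^{1/r}$$

for all $m$ and all trees in $Z_1$. Such an estimate implies that $Z_1$ has an equivalent $p$-smooth norm for every $p\in(1,r)$. This is due to Pisier [13, Section 3]; for the form with first moments see [17]. Since $Z$ is isomorphic to $Z_1\oplus\mathbb R$, assertion b) follows.

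**Proof of Theorem 3.** If $Y$ is not superreflexive, neither is $Z$. Lemmas 4 and 5 a) then give $n_Y(1056R+9,R)=\infty$. The first assertion follows because $n_Y$ is nondecreasing in $\kappa$.

Let $Y$ be superreflexive. By Lemma 3, $n_Y(\kappa,R)$ is finite and the upper limit is at most $p(Y)/(p(Y)-1)$. Let $q$ be any number greater than this upper limit. Lemma 4 gives $D_Z(\gamma)=O(\gamma^{-q})$, the logarithmic factor being absorbed in the exponent. By Lemma 5 b), $p(Y)=p(Z)\ge q/(q-1)$. This means $q\ge p(Y)/(p(Y)-1)$, and the theorem is proved.

**Final note.** In Theorem 2 the dimension of $H$ depends on $\kappa$, $\varepsilon$ and $N$, and nothing is claimed for a fixed dimension. Assertion (i) cannot extend to local methods, since a linear mapping is determined by its germ. Theorem 3 is less precise than Theorem 2: it concerns deterministic methods using values only, its domains $X$ vary with the parameters, and it determines the exponent but not the exact order.
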